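# On the Existence of Delay-Independent Message-Passing Algorithms for Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walk-summability guarantees that Gaussian belief propagation (BP) converges however its messages are delayed. This paper determines when any algorithm can offer such a guarantee, within the class of time-invariant linear algorithms with finite-dimensional node states that are locally correct. Local correctness means that the fixed-point equations agree with the equations for the mean on the computation tree. Consider a Gaussian model with scalar variables, a connected graph and partial correlation matrix $R$. We prove that the states of some algorithm in this class converge under every schedule with bounded delays, reordering allowed, if and only if $\rho(|R|)\le 1$ or the graph has exactly one loop. On every other model, each algorithm in the class that converges synchronously diverges exponentially under some eventually periodic schedule. Smooth nonlinear algorithms with such a linearization are unstable. The single-loop case is solved by damped Gaussian BP with complex precisions. Under totally asynchronous scheduling, the condition becomes $\rho(|R|)<1$, so no algorithm in the class handles more models than Gaussian BP.

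**Index Terms**

Gaussian belief propagation, asynchronous iteration, bounded delay, walk-summability, computation tree, convergence.

## I. INTRODUCTION

Distributed estimation often requires the mean of a Gaussian distribution whose parameters are spread over a network. Gaussian belief propagation (BP) is attractive for this task. It uses only communication between neighbors, its fixed points give the exact mean [1], and it needs no common clock. On walk-summable models it converges under every totally asynchronous schedule [2], [3], so it can be deployed without knowing the delays in the network.

Many valid models are not walk-summable, and much effort has gone into reaching them. Su and Wu [4] characterized the convergence of synchronous and damped Gaussian BP, and gave a sufficient condition for asynchronous Gaussian BP. Their results show that damping enlarges the synchronous convergence region, although it can fail even when the variances converge [5]. Other remedies include diagonal loading [6] and reweighting [7]. Gradient iterations converge on every valid model if the step size is small relative to a known bound on the delays [8].

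These guarantees beyond walk-summability depend on the schedule or on a delay bound. This raises the question of whether a better algorithm could remove that dependence. The theorem of Chazan and Miranker [9] does not answer it, because that theorem tests one given iteration whose scalar components are delayed separately. A designer may add auxiliary variables, send many numbers in one packet, and keep private memory that is never stale.

In this paper, the model is fixed and the algorithm is the unknown. We consider all time-invariant linear algorithms with finite-dimensional states that are *locally correct* in the sense of Definition 2. Their coefficients may be tuned with full knowledge of the precision matrix. Convergence always refers to the whole state, and schedules may reorder packets, as in [4]. For a connected model with partial correlation matrix $R$, the results are as follows.

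1. If $\rho(|R|)>1$ and the graph has at least two loops, every such algorithm that converges synchronously diverges exponentially under an eventually periodic schedule. The schedule and its delay bound depend on the algorithm. A smooth algorithm with such a linearization is unstable.
2. In all remaining cases, one fixed algorithm converges for all bounded delays. This includes every single-loop model, even those on which the real variance recursion has no fixed point.
3. Under totally asynchronous scheduling, a convergent algorithm in the class exists exactly when $\rho(|R|)<1$.

The main step is to show that, in the first case, the homogeneous equations for the mean have a nonzero solution on the computation tree that vanishes at infinity. Every locally correct algorithm inherits such a solution, and delays convert it into exponential growth.

Section II defines the algorithms and schedules. Section III studies solutions on the computation tree, and Section IV derives the convergence conditions. Section V compares them with earlier work. Section VI gives examples, and Section VII concludes.

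*Notation.* For a matrix $X$, $\rho(X)$ is its spectral radius, $\|X\|$ its spectral norm and $|X|$ its entrywise absolute value. The imaginary unit is $\mathrm i$, and $\operatorname{conv}$ denotes the convex hull. The reverse of a directed edge $e$ is $\bar e$.

## II. GAUSSIAN BP AND LINEAR MESSAGE PASSING

Let $f(x)\propto\exp\{-\frac12x^TPx+h^Tx\}$, with $P=[p_{ij}]\succ0$ of order $N\ge2$. The mean solves $Px=h$. The graph $\mathcal G$ joins distinct nodes $i,j$ when $p_{ij}\ne0$, and $\mathcal N(i)$ is the set of neighbors of $i$. We assume that $\mathcal G$ is connected. Its *number of loops* is its number of edges minus $N-1$.

Put $D=\operatorname{diag}(p_{11},\dots,p_{NN})$ and $R=I-D^{-1/2}PD^{-1/2}$. The model is *walk-summable* if $\rho(|R|)<1$. The *comparison matrix* of $P$ has diagonal entries $p_{ii}$ and off-diagonal entries $-|p_{ij}|$. It is positive definite if and only if $\rho(|R|)<1$, and it has a negative eigenvalue if and only if $\rho(|R|)>1$.

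A fixed point of the precision messages of Gaussian BP satisfies

$$w_{ij}=-\frac{p_{ij}^2}{a_{ij}},\qquad a_{ij}=p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}w_{ki}. \tag{1}$$

With these precisions, the linear messages and belief means are updated by

$$\beta_{ij}\leftarrow-\frac{p_{ij}}{a_{ij}}\Big(h_i+\sum_{k\in\mathcal N(i)\setminus j}\beta_{ki}\Big),\qquad \mu_i\leftarrow\frac{h_i+\sum_{k\in\mathcal N(i)}\beta_{ki}}{p_{ii}+\sum_{k\in\mathcal N(i)}w_{ki}}. \tag{2}$$

More generally, a *linear algorithm* gives node $i$ a state $s_i\in\mathbb R^{k_i}$ and an output $c_i^Ts_i$. At the times $t\in\mathcal T_i$ it performs

$$s_i(t+1)=M_is_i(t)+\sum_{j\in\mathcal N(i)}A_{ij}s_j(\tau_{ij}(t))+b_ih_i, \tag{3}$$

where $0\le\tau_{ij}(t)\le t$. At other times $s_i$ is unchanged. Thus a node always knows its own current state, and it receives a neighbor's state as one packet. The dimensions and coefficients may depend on $P$ in any way.

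Let $F$ have diagonal blocks $M_i$ and off-diagonal blocks $A_{ij}$. Let $B$ and $C$ be block diagonal with blocks $b_i$ and $c_i^T$. The synchronous iteration is $s\leftarrow Fs+Bh$.

**Definition 1.** A schedule is *totally asynchronous* if every $\mathcal T_i$ is infinite and every $\tau_{ij}(t)$ tends to infinity. It has *bounded delays* if, for some $\Delta$, every node updates in every $\Delta$ consecutive instants and $t-\tau_{ij}(t)\le\Delta$. It is *eventually periodic* if it has bounded delays and the update times and delays are periodic from some time on.

An algorithm *converges under* a class of schedules if, for each $h$, its state tends to one point $s^*$ for all initial states and all schedules in the class. Each class above contains the synchronous schedule, so convergence requires $\rho(F)<1$. In that case the error $s-s^*$ obeys (3) with $h=0$.

Some link between the algorithm and the model is needed. Let $\mathbb T$ be the full computation tree, that is, the universal cover of $\mathcal G$, with root $o$. Each vertex $v$ is a copy of a node $\pi(v)$ and is adjacent to one copy of each neighbor of $\pi(v)$. Copying coefficients gives operators $\hat P,\hat F,\hat B,\hat C$ on arbitrary functions on $\mathbb T$.

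**Definition 2.** A linear algorithm is *locally correct* if at least one of the following holds on $\mathbb T$.

- (C1) Fixed points give solutions: $s=\hat Fs+\hat Bh$ implies $\hat P\hat Cs=h$.
- (C2) Solutions give fixed points: there is a linear map $S$ such that $Sx=\hat FSx+\hat B\hat Px$ and $\hat CSx=x$ for all $x$, and $\|(Sx)(v)\|\le K\max_{\operatorname{dist}(u,v)\le r}|x(u)|$ for some constants $K,r$.

These are local forms of the two classical notions of consistency for stationary iterations [10]. Imposing them on $\mathbb T$ reflects the fact that a local rule without node identities cannot distinguish a graph from its covers [7], [11].

Gaussian BP satisfies (C2) whenever the denominators in (1) and (2) are nonzero, even if the $w_{ij}$ are complex. Indeed, put $h=\hat Px$ and

$$\beta_{ij}=w_{ij}x_j-p_{ij}x_i,\qquad\mu_i=x_i. \tag{4}$$

The first bracket in (2) then equals $a_{ij}x_i+p_{ij}x_j$, and (4) is a fixed point. Damping and momentum preserve (C2). The Jacobi iteration, gradient descent on $\|Px-h\|^2$ and polynomially preconditioned iterations also satisfy (C2), with all stored residuals equal to zero.

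*Remark 1:* Definition 2 excludes algorithms whose correctness relies on the loops of $\mathcal G$ closing up. An example is to route all of $h$ to one node and apply $P^{-1}$ there, which works on every model. Synchronizers based on sequence numbers [12] are not of the form (3).

*Remark 2:* If $\mathcal G$ has no cycle of length at most $2r+2$, it suffices to verify (C2) on $\mathcal G$ itself. The identities then lift entry by entry to $\mathbb T$, however the coefficients were designed.

## III. SOLUTIONS ON THE COMPUTATION TREE

A *null solution* is a nonzero real function $y$ on $\mathbb T$ with $\hat Py=0$. A function on $\mathbb T$ is *decaying* if it tends to zero as the distance from $o$ grows.

Assign phases $\theta_{ij}=-\theta_{ji}$ to the edges. Let $P(\theta)$ be the Hermitian matrix with diagonal entries $p_{ii}$ and off-diagonal entries $p_{ij}e^{\mathrm i\theta_{ij}}$. The phase of a walk is the sum of the phases of its steps. If $P(\theta)\psi=0$ and $\theta(v)$ is the phase of the path from $o$ to $v$, then

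$$\hat\psi(v)=e^{\mathrm i\theta(v)}\psi_{\pi(v)} \tag{5}$$

is bounded and satisfies $\hat P\hat\psi=0$.

Both $P$ and its comparison matrix have the form $P(\theta)$. If $\rho(|R|)\ge1$, some $P(\theta)$ is therefore singular, and the real or imaginary part of (5) is a bounded null solution.

More can be said when the inequality is strict. Call two closed walks *independent* if their vectors of net edge traversal counts are linearly independent.

**Lemma 1.** *If $\rho(|R|)>1$, there are $\theta$ and $\psi$ with $P(\theta)\psi=0$ such that:*

*(a) no entry of $\psi$ is zero;*

*(b) $\Im(\bar\psi_ie^{\mathrm i\theta_{ij}}\psi_j)\ne0$ on some edge;*

*(c) no two independent closed walks both have phase in $\frac\pi2\mathbb Z$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *If $\rho(|R|)>1$ and $\mathcal G$ has at least two loops, there is a decaying null solution.*

*Proof:* See Appendix B. ∎

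For a regular tree with constant coefficients, the classical spherical functions provide such solutions [13]. Theorem 1 requires neither symmetry nor convergence of the BP variances.

We now pass from the model to the algorithm. Suppose that $\rho(M_i)<1$ for all $i$, and define

$$H_{ij}=(I-M_i)^{-1}A_{ij}. \tag{6}$$

If node $i$ repeatedly reads the same errors $u_j$, its own error tends to $\sum_jH_{ij}u_j$. Let $H$ be the block matrix $[H_{ij}]$. For a walk $\omega=(i_0,\dots,i_m)$, with backtracking allowed, put $H_\omega=H_{i_0i_1}\cdots H_{i_{m-1}i_m}$. Define

$$\gamma=\lim_{m\to\infty}\Big(\sum_{|\omega|=m}\|H_\omega\|\Big)^{1/m}. \tag{7}$$

The limit exists by submultiplicativity. The *transposed family*, in which $H_{ji}^T$ replaces $H_{ij}$, has the same sums in (7) and the same $\det(I-H)$.

**Proposition 1.** *Let the algorithm be locally correct, with all $\rho(M_i)<1$. If there is a bounded null solution, then $z=\hat Hz$ has a nonzero bounded solution for the family (6) or for its transpose. The same holds with "decaying" in place of "bounded".*

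*Proof:* Let $y$ be the null solution. Under (C2), take $z=Sy$, which is nonzero because $\hat Cz=y$.

Assume (C1), and fix a vertex $v$. The functional $(s,h)\mapsto(\hat P\hat Cs-h)(v)$ vanishes whenever all components of $(I-\hat F)s-\hat Bh$ vanish. All these functionals have finite support, and the space of all pairs $(s,h)$ is the algebraic dual of the space of finitely supported functionals. Hence the first functional is a finite linear combination of the others.

Choose such a combination at one copy of each node, and translate it to the other copies. This gives an operator $L$, with bounded range and bounded coefficients, such that

$$\hat P\hat C=L(I-\hat F),\qquad L\hat B=I.$$

The row function $\eta=y^TL$ satisfies $\eta(I-\hat F)=0$ and $\eta\hat B=y^T\ne0$. It is bounded or decaying when $y$ is. Since $I-\hat F=(I-\hat M)(I-\hat H)$, the function $z=(I-\hat M)^T\eta^T$ solves the transposed equation. ∎

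A bounded solution immediately gives $\gamma\ge1$. To obtain divergence with bounded delays, we need strict inequality.

**Proposition 2.** *If $I-H$ is nonsingular and $z=\hat Hz$ has a nonzero decaying solution, then $\gamma>1$.*

*Proof:* Suppose that $\gamma\le1$.

First, call a family of subspaces $(V_i)$ invariant if $H_{ij}V_j\subseteq V_i$ on all edges. In a maximal chain of invariant families, take the first member containing all values of $z$, and pass to its quotient by the preceding member. The hypotheses and the bound $\gamma\le1$ persist. We may thus assume that the only invariant families are zero and the whole space.

Second, we construct extremal norms, as in the theory of generalized joint spectral radii [14]. For $0<t<1$ and a row vector $u$ at node $i$, let

$$\nu_i^t(u)=\sum_{\omega\text{ starting at }i}t^{|\omega|}\|uH_\omega\|,$$

including the empty walk. Then $t\sum_j\nu_j^t(uH_{ij})\le\nu_i^t(u)$. Divide these norms by their maximum over all nodes and unit vectors, and take a subsequential limit as $t\to1$. This gives seminorms, not all zero, with

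$$\sum_j\nu_j(uH_{ij})\le\nu_i(u). \tag{8}$$

The annihilators of their null spaces form a nonzero invariant family. Hence all $\nu_i$ are norms.

Third, let $\kappa>0$ be the maximum of $uz(v)/\nu_{\pi(v)}(u)$ over vertices $v$ and rows $u\ne0$. Since $z$ decays, this maximum is attained, and only at finitely many vertices. For a maximizing pair $(v,u)$ with $\pi(v)=i$, let $v_j$ be the neighbor of $v$ that copies $j$. Then

$$\kappa\nu_i(u)=\sum_juH_{ij}z(v_j)\le\kappa\sum_j\nu_j(uH_{ij})\le\kappa\nu_i(u).$$

Thus every nonzero $uH_{ij}$ is maximizing at $v_j$. Regard each maximizing pair as a row function supported at one vertex. These functions span a finite-dimensional space that is invariant under right multiplication by $\hat H$. Pairing with $z$ is a nonzero invariant functional on this space, so $1$ is an eigenvalue there. We obtain a finitely supported $\eta\ne0$ with $\eta\hat H=\eta$.

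Finally, take a ball $X$ about $o$ containing the support of $\eta$, and let $n=|X|$. Assign matrices $U_{ij}=U_{ji}^{-1}\in GL_n(\mathbb C)$ to the edges. Let $U_v$ be their product along the path from $o$ to $v$, and put

$$Z_i=\sum_{\pi(v)=i}\eta(v)\otimes U_v.$$

Then $Z_j=\sum_iZ_i(H_{ij}\otimes U_{ij})$.

The copies of an edge $(i,j)$ inside $X$ define a partial injection of $X$. Extend it to a permutation matrix $U_{ij}$. For this choice, row $o$ of $U_v$ is the unit row indexed by $v$ for every $v\in X$, so $Z\ne0$. The same is true for all nearby choices. Hence $\det(I-[H_{ij}\otimes U_{ij}])$ vanishes on a nonempty open set. It is analytic and $GL_n(\mathbb C)$ is connected, so it vanishes identically. Taking all $U_{ij}=I$ gives $\det(I-H)^n=0$, a contradiction. ∎

## IV. EXISTENCE OF CONVERGENT ALGORITHMS

This section first constructs unstable schedules. It then treats bounded delays and total asynchrony in turn.

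### A. Periodic Scheduling

To describe a schedule, give each node finitely many *registers*, each naming one of its past states. Registers represent packets in transit and are not part of the algorithm.

A *program* is a finite sequence of single-node updates that includes every node. Each update reads neighbors' registers or states that the neighbors have held during the program. At the end, every register is reassigned to a state held by its node during the program.

A program acts linearly on the *configuration*, which consists of the errors in all registers and current states. Call the program *expanding* if this map has spectral radius greater than one. Programs can be concatenated, and repeating one gives an eventually periodic schedule.

We use the following consequence of the Berger–Wang theorem [15]. If the largest norm of a product of $m$ matrices from a finite set grows exponentially in $m$, then some product has spectral radius greater than one.

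**Proposition 3.** *If $\rho(F)<1$ and $\rho(M_i)\ge1$ for some $i$, there is an expanding program.*

*Proof:* Here call $(V_i)$ invariant if it is preserved by all $M_i$ and $A_{ij}$. A maximal chain of such families makes $F$ and all program matrices block triangular. Passing to a diagonal block in which some $\rho(M_i)\ge1$, we may assume that there is no nontrivial invariant family. Some $A_{ij}$ is nonzero, since $\rho(F)<1$.

Say that $\delta$ is *available at $i$* if $\delta=A_{ij}(u-u')$ for two readable errors $u,u'$ of a neighbor $j$. A *transfer* is a matrix

$$Q=A_{li}\sum_{k=0}^{K-1}\epsilon_kM_i^k,\qquad\epsilon_k\in\{-1,0,1\}.$$

Let $\delta$ be available at $i$, let $s^\circ$ be the current error there, and let $\chi$ be any row vector at $l$. There are two sequences of $K$ reads from $\{u,u'\}$, with all other reads fixed, whose results differ by $\sum_k\epsilon_kM_i^k\delta$. One of the two results $s$ therefore satisfies

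$$|\chi A_{li}(s-s^\circ)|\ge\tfrac12|\chi Q\delta|.$$

Moreover, $A_{li}(s-s^\circ)$ is available at $l$. Apply this step along a product of $n$ transfers, using the row $\chi Q_n\cdots Q_{k+1}$ at step $k$. With a suitable unit row $\chi$, we obtain an available vector of norm at least $2^{-n}\|Q_n\cdots Q_1\delta\|$.

Let $V_i$ consist of the vectors $\delta$ for which, for each fixed $n$, the vectors $Q_n\cdots Q_1\delta$ form a bounded set. This is an invariant family.

Suppose that it is the whole space. Take a complex eigenvector $u$ of some $M_i$ with eigenvalue of modulus at least one. The case $n=1$ gives $\sum_k\|A_{li}M_i^ku\|<\infty$, so $A_{li}u=0$ for all $l$. The span of $\Re u$ and $\Im u$, placed at node $i$ alone, is then a nonzero invariant family. It must be the whole space, so $F=M_i$. This is a contradiction.

Hence all $V_i$ are zero. Each unit vector $\delta$ therefore has a product with $\|Q_n\cdots Q_1\delta\|>2^{n+1}$, and by compactness finitely many products suffice. Thus one of finitely many programs doubles the norm of any given available vector. Two registers per node store the resulting pair, and an extra update of each node completes the program. Repeated doubling and the Berger–Wang theorem give an expanding program. ∎

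**Proposition 4.** *If all $\rho(M_i)<1$ and $\gamma>1$, there is an expanding program.*

*Proof:* For finite lists $\mathcal L_i\subset\mathbb R^{k_i}$, define

$$(\Gamma\mathcal L)_i=\Big\{\sum_jH_{ij}u_j:\ u_j\in\mathcal L_j\Big\}. \tag{9}$$

The entries of $(\Gamma^m\mathcal L)_i$ are the sums $\sum_\omega H_\omega u_\omega$ over walks of length $m$ from $i$. Each $u_\omega$ is chosen independently from the list at the end of $\omega$. If $\mathcal L^0$ consists of the coordinate vectors and their negatives, the largest entry of $\Gamma^m\mathcal L^0$ therefore has norm at least a fixed multiple of $\sum_{|\omega|=m}\|H_\omega\|$.

These lists grow in length, so we thin them. Fix $0<\varepsilon<1$ with $(1-\varepsilon)\gamma>1$. Let $Y\subset\mathbb R^k$ be finite and symmetric. In the norm on its span with unit ball $\operatorname{conv}Y$, a maximal $\varepsilon$-separated subset of $Y$ has at most $(1+2/\varepsilon)^k$ points. Adding their negatives gives $Y'\subseteq Y$ with

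$$\operatorname{conv}Y\subseteq\operatorname{conv}Y'+\varepsilon\operatorname{conv}Y.$$

Comparing support functions gives $\operatorname{conv}Y'\supseteq(1-\varepsilon)\operatorname{conv}Y$.

Thin in this way after each application of $\Gamma$. The resulting lists $\mathcal L^m$ have bounded length and satisfy

$$\operatorname{conv}\mathcal L_i^m\supseteq(1-\varepsilon)^m\operatorname{conv}(\Gamma^m\mathcal L^0)_i.$$

Pad them to a fixed length by repetition. Each step is then one of finitely many linear maps on the registers, and the lists grow exponentially in norm. By the Berger–Wang theorem, some product of these maps has spectral radius greater than one.

To realize an entry in (9), let node $i$ read the prescribed registers $K$ times. As $K\to\infty$, the result tends to that entry and its dependence on the previous state vanishes. By continuity of eigenvalues, the resulting program is expanding for some finite $K$. ∎

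**Theorem 2.** *Suppose that $\rho(|R|)>1$ and $\mathcal G$ has at least two loops. For every locally correct linear algorithm with $\rho(F)<1$, there is an eventually periodic schedule under which*

$$\limsup_{t\to\infty}\|s(t)-s^*\|^{1/t}>1$$

*for all initial states outside a proper affine subspace.*

*Proof:* If some $\rho(M_i)\ge1$, Proposition 3 gives an expanding program. Otherwise, $I-H$ is nonsingular. Theorem 1 and Propositions 1 and 2 give $\gamma>1$, and Proposition 4 gives an expanding program.

Let $\Phi$ be its matrix. Let $E_0$ be the proper subspace of configurations belonging to the eigenvalues of modulus at most one.

It remains to start the program from a single initial error $\delta$. We may start at once, with all registers and states given by $\delta$. Alternatively, we may take one synchronous step and assign each register of node $j$ either $\delta_j$ or $(F\delta)_j$. Each option is a linear map $J$ from $\delta$ to a configuration.

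The ranges of these maps span all configurations. Indeed, two options differing in one register produce every vector in that register, because $F-I$ is invertible. The first option supplies arbitrary current states. Hence some $J$ has range not contained in $E_0$. Whenever $J\delta\notin E_0$, the sequence $\Phi^mJ\delta$ grows exponentially. ∎

**Corollary 1.** *On the same models, consider a time-invariant algorithm with finite-dimensional states and continuously differentiable updates and outputs. Suppose that its linearization in $(s,h)$ at a fixed point is locally correct and has $\rho(F)<1$. Then that fixed point is Lyapunov unstable under some eventually periodic schedule.*

*Proof:* Use the schedule of Theorem 2. One period is a continuously differentiable map with derivative $\Phi$. Let $E_1$ be the spectral complement of $E_0$. Choose norms in which $\Phi$ expands $E_1$ by at least $\alpha_1$ and $E_0$ by at most $\alpha_0$, where $\alpha_1>\alpha_0>1$.

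In a small ball, the nonlinear map preserves the cone in which the $E_1$ component has the larger norm, and it expands that component geometrically. If $J\delta\notin E_0$, some $\Phi^mJ\delta$ lies in the interior of this cone. The run from $s^*+\varepsilon\delta$ therefore leaves the ball for every sufficiently small $\varepsilon>0$. ∎

This covers damped Gaussian BP with running precisions, since (4) shows that its linearization satisfies (C2).

### B. Scheduling with Bounded Delays

The positive results use the following lemma. It is a complex-valued form of the convergence principle for nonexpansive iterations of Tseng, Bertsekas and Tsitsiklis [16].

**Lemma 2.** *Let $W$ be a complex matrix with $\sum_b|W_{ab}|\le1$ for all $a$ and with $I-W$ nonsingular. Under bounded delays, the iteration*

$$\xi_a(t+1)=\tfrac12\xi_a(t)+\tfrac12\sum_bW_{ab}\xi_b(\tau_{ab}(t))$$

*converges to zero.*

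*Proof:* The largest modulus over the last $\Delta+1$ instants is nonincreasing. Suppose that its limit is $\kappa>0$. A subsequence of time shifts of the run and schedule converges pointwise to a run indexed by all integers, with the same bound $\Delta$. In this run all moduli are at most $\kappa$, and $\kappa$ is attained.

The midpoint of two points in a disc lies on its boundary only if they coincide. Hence $|\xi_a(t+1)|=\kappa$ implies $\xi_a(t)=\xi_a(t+1)$. If an update occurred, it also implies $\sum_bW_{ab}\xi_b(\tau_{ab}(t))=\xi_a(t)$, and every value read with nonzero weight has modulus $\kappa$.

Let $\mathcal S$ be the set of coordinates that ever attain modulus $\kappa$. They are constant in the distant past, and $W_{ab}=0$ for $a\in\mathcal S$, $b\notin\mathcal S$. Their constant values form a nonzero fixed vector of the diagonal block $W_{\mathcal S\mathcal S}$. Thus $I-W$ is singular, a contradiction. ∎

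**Theorem 3.** *There is a locally correct linear algorithm that converges under all schedules with bounded delays if and only if $\rho(|R|)\le1$ or $\mathcal G$ has exactly one loop.*

*Proof:*

*Sufficient Condition:* If $\rho(|R|)\le1$, use the Jacobi iteration with damping factor $1/2$. Scaling by the Perron vector of $|I-D^{-1}P|$ puts its error recursion in the form of Lemma 2.

Now let $\mathcal G$ have one loop and $\rho(|R|)>1$. We construct a complex solution of (1). On edges pointing toward the loop, compute the precisions from the leaves inward. This is Gaussian elimination, so the pivots are positive. It leaves a positive definite matrix on the loop, with diagonal entries $d_n$. The same elimination applies to the comparison matrix, which retains a negative eigenvalue.

Apply Lemma 1 to the matrix on the loop, whose length we denote by $m$. Indexing its computation tree by the integers, we obtain a nowhere zero sequence with

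$$p_{n-1,n}\hat\psi_{n-1}+d_n\hat\psi_n+p_{n,n+1}\hat\psi_{n+1}=0,\qquad\hat\psi_{n+m}=e^{\mathrm i\vartheta}\hat\psi_n. \tag{10}$$

Positive definiteness gives $e^{\mathrm i\vartheta}\ne1$. By (10), $p_{n,n+1}\Im(\overline{\hat\psi_n}\hat\psi_{n+1})$ does not depend on $n$. By Lemma 1(b), it is nonzero. Set

$$w_{n+1,n}=p_{n,n+1}\frac{\hat\psi_{n+1}}{\hat\psi_n},\qquad w_{n-1,n}=p_{n-1,n}\overline{\left(\frac{\hat\psi_{n-1}}{\hat\psi_n}\right)}.$$

These numbers are periodic, and they satisfy (1) by (10). The belief precision at $n$ is

$$d_n+w_{n+1,n}+w_{n-1,n}=-2\mathrm i\,p_{n-1,n}\Im(\hat\psi_{n-1}/\hat\psi_n),$$

which is not real. Continue (1) outward from the loop. Every outward precision and every belief precision is then nonreal, so no denominator vanishes.

Run (2), damp the loop messages by $1/2$, and output $\Re\mu_i$. With $\mathbb C$ identified with $\mathbb R^2$, this is a linear algorithm, and it satisfies (C2) by (4).

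The inward messages become exact in finite time. The gains $-p_{ij}/a_{ij}$ in the two directions around the loop are $\hat\psi_n/\hat\psi_{n-1}$ and $\overline{\hat\psi_n/\hat\psi_{n+1}}$. Multiply each message error by $|\hat\psi|$ at its receiver. The gains then have modulus one, and their product in either direction is $e^{\mathrm i\vartheta}\ne1$. Lemma 2 shows that the loop messages converge. The outward messages and the beliefs then converge as well.

*Necessary Condition:* On a tree, changing the signs of variables turns $P$ into its comparison matrix, so $\rho(|R|)<1$. Hence, if the stated condition fails, $\mathcal G$ has at least two loops and $\rho(|R|)>1$. Convergence requires $\rho(F)<1$, and Theorem 2 then gives a divergent schedule with bounded delays. ∎

### C. Totally Asynchronous Scheduling

Unbounded delays remove both the boundary case and the single-loop exception.

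**Theorem 4.** *There is a locally correct linear algorithm that converges under all totally asynchronous schedules if and only if $\rho(|R|)<1$.*

*Proof:*

*Sufficient Condition:* The Jacobi iteration converges under all such schedules when $\rho(|R|)<1$ [8], and so does Gaussian BP [3].

*Necessary Condition:* Suppose that the algorithm converges and $\rho(|R|)\ge1$. Then $\rho(F)<1$. Also, all $\rho(M_i)<1$, since otherwise Proposition 3 and the starting argument in Theorem 2 would give a divergent run.

By (5) and Proposition 1, there is a nonzero bounded solution of $z=\hat Hz$ or of its transpose. Iterating this equation gives $\sum_{|\omega|=m}\|H_\omega\|\ge1$ for all $m$. Hence, for some node $j$ and vector $u$,

$$\limsup_{m\to\infty}\sum_{\substack{|\omega|=m\\ \omega\text{ ends at }j}}\|H_\omega u\|>0. \tag{11}$$

Choose an initial error $\delta$ with $((F-I)\delta)_j=u$, and take one synchronous step. The lists $\mathcal L_i=(\delta_i,(F\delta)_i)$ are now readable. Regard (9) as a linear map on ordered lists, and let

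$$\Psi(\mathcal L)=\limsup_{m\to\infty}\|\Gamma^m\mathcal L\|,$$

where the norm is the largest norm of an entry. The choices at the ends of different walks are independent, so (11) gives $\Psi(\mathcal L)>\kappa$ for some $\kappa>0$.

On lists of given lengths, $\Psi$ is a seminorm that may take the value $+\infty$. It is finite on a subspace and continuous there. Thus the set $\{\Psi>\kappa\}$ is open.

Choose $m\ge1$ with $\|\Gamma^m\mathcal L\|>\kappa$. We also have $\Psi(\Gamma^m\mathcal L)=\Psi(\mathcal L)>\kappa$. By repeating reads, $m$ stages of the algorithm produce lists $\mathcal L'$ so close to $\Gamma^m\mathcal L$ that both inequalities persist. Repeat the construction from $\mathcal L'$.

Every stage is finite, updates every node, and reads only values from the preceding stage. The resulting schedule is totally asynchronous, and the error exceeds $\kappa$ infinitely often. This is a contradiction. ∎

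## V. RELATIONSHIPS WITH EXISTING RESULTS

Let $w^*$ be the limit of the real precision recursion from zero, and let $G^*$ be the matrix of the linear message update (2) at $w^*$. Su and Wu [4, Theorem 5] prove totally asynchronous convergence when $w^*$ exists, the belief precisions are nonzero and $\rho(|G^*|)<1$. They also show that walk-summability implies these hypotheses [4, Proposition 4 and Theorem 6].

**Corollary 2.** *The hypotheses of [4, Theorem 5] hold if and only if some locally correct linear algorithm converges under all totally asynchronous schedules.*

*Proof:* Under those hypotheses, (2) at $w^*$ is such an algorithm. Conversely, Theorem 4 gives walk-summability, which implies the hypotheses. ∎

Thus a condition derived as sufficient for one algorithm is necessary for the entire class. By Theorem 3, on graphs with at least two loops, restricting to bounded but unknown delays adds only the boundary $\rho(|R|)=1$.

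The closest earlier impossibility result is due to Ruozzi and Tatikonda [7]. They prove that a model is walk-summable exactly when all its covers are positive definite. They conclude that schemes whose decodable beliefs certify a global minimum cannot succeed outside that class. The use of covers here follows their work. Their obstruction does not apply to algorithms that only solve $Px=h$, many of which converge synchronously on every valid model. Theorem 2 includes such algorithms.

The results in [9], [16] and [17] give asynchronous convergence conditions for specified iterations. The small-step guarantees in [8] choose the algorithm after the delay bound is known. Theorem 3 identifies exactly when, within the class considered here, the algorithm can be chosen first.

## VI. NUMERICAL EXAMPLES

Both examples have $p_{ii}=1$ and $p_{ij}=\zeta$ for all $i\ne j$, and all values are exact.

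First, take $N=4$ and $\zeta=15/43$. Then $P\succ0$ and $\rho(|R|)=45/43$. The precision messages converge to $-9/43$, and every gain $-p_{ij}/a_{ij}$ equals $-3/5$. The distinct eigenvalues of $G^*$ are

$$-\tfrac65,\qquad\pm\tfrac35,\qquad\tfrac3{10}(1\pm\mathrm i\sqrt7).$$

With damping factor $1/2$, synchronous Gaussian BP converges, with spectral radius $4/5$.

A decaying null solution takes the value

$$(-1)^n\big[32(5/6)^n-11(3/5)^n\big]$$

at distance $n$ from the root. Theorem 2 therefore predicts an unstable schedule. Let all nodes update at every instant, but refresh the values that they read only every fourth instant. A constant message error is multiplied in each period by

$$\tfrac1{16}-\tfrac65\cdot\tfrac{15}{16}=-\tfrac{17}{16}.$$

Stronger damping repairs this particular schedule. By Theorem 2, no locally correct linear redesign repairs all of them.

Second, take $N=3$ and $\zeta=1/\sqrt2$, so that $\rho(|R|)=\sqrt2$. Equation (1) has no real solution, but it has the constant solution $w=(-1+\mathrm i)/2$. Each gain is $e^{3\pi\mathrm i/4}$, and their product around the loop is $e^{\pi\mathrm i/4}\ne1$. Damped BP with these precisions converges for all bounded delays.

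Now add a fourth node with unit diagonal entry, joined to two of the three nodes by arbitrarily small nonzero couplings. The model remains positive definite but has two loops. By Theorem 3, no locally correct linear algorithm converges on it for all bounded delays.

## VII. CONCLUSIONS

For locally correct linear algorithms with finite-dimensional states, we determined which connected Gaussian models can be solved without knowledge of the delays. With bounded delays, these are the models with $\rho(|R|)\le1$ and the single-loop models. With totally asynchronous scheduling, they are the walk-summable models, which Gaussian BP already solves. A guarantee on any other model must restrict the schedules or leave this class of algorithms, for example by using a delay bound, sequence numbers or the global structure of the graph. The unstable schedules constructed here may reorder packets, and the corresponding question for in-order delivery is not settled by these proofs.

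## APPENDIX A
## PROOF OF LEMMA 1

The function $\det P(\theta)$ is real analytic and not identically zero. Choose one phase vector for which $P(\theta)\succ0$, and another for which $P(\theta)$ has a negative eigenvalue. Pass from the first to the second by changing one edge phase at a time. After a small perturbation of the two vectors, all matrices in this finite sequence are nonsingular.

Some step, changing the phase of an edge $e=(i,j)$, leads from a positive definite matrix to one that is not. As a function of this phase, the determinant has the form $a+b\cos(\theta_e-c)$. It vanishes on both arcs joining the two phase values, so it has two distinct simple zeros.

At the first zero reached from the positive definite side, $P(\theta)$ is positive semidefinite. Since the zero is simple, the kernel is spanned by one unit vector $\psi$, and the least eigenvalue satisfies

$$\frac{\partial\lambda_{\min}}{\partial\theta_e}=-2p_{ij}\Im(\bar\psi_ie^{\mathrm i\theta_e}\psi_j)\ne0.$$

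Near this point, $\{\lambda_{\min}=0\}$ is a smooth hypersurface $\Sigma$, on which $\theta_e$ is a function of the other phases and (b) holds.

Choose a point of $\Sigma$ where the support $\mathcal S$ of $\psi$ is largest. Shrink $\Sigma$ around it so that the support is constant. The principal submatrix $P_{\mathcal S}(\theta)$ is positive semidefinite on $\Sigma$, with kernel spanned by $\psi_{\mathcal S}$. Its least eigenvalue has the same nonzero derivative in $\theta_e$. By the implicit function theorem, its zero set coincides locally with $\Sigma$.

If $\mathcal S$ is not the whole node set, choose an edge from $k\notin\mathcal S$ to $l\in\mathcal S$. Changing only $\theta_{kl}$ leaves $P_{\mathcal S}(\theta)$ unchanged. We therefore remain on $\Sigma$, with the same kernel vector. But row $k$ of $P(\theta)\psi$ changes, since $p_{kl}\psi_l\ne0$. This contradiction proves (a).

Finally, the phase vectors violating (c) lie in countably many affine subspaces of codimension two. These cannot cover $\Sigma$. ∎

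## APPENDIX B
## PROOF OF THEOREM 1

Eliminating a leaf preserves positive definiteness, the number of loops, and the presence of a negative eigenvalue in the comparison matrix. A decaying null solution of the reduced model extends to the copies of that leaf by back substitution. We may therefore assume that every degree is at least two.

A *follower* of the directed edge $(i,j)$ is an edge $(j,l)$ with $l\ne i$. Since $\mathcal G$ is connected, has minimum degree at least two and is not a cycle, every directed edge can be reached from every other through followers [18]. Fix $\theta,\psi$ from Lemma 1.

**1) A convex set for each edge.** Let $(u,v)$ be a copy of $e=(i,j)$. Its *branch* is the component containing $v$ after this edge is deleted from $\mathbb T$. A *forward solution* is a real function on $u$ and the branch that satisfies $\hat Py=0$ at every vertex of the branch. Its *data* are

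$$(a,b)=\big(y(u),\,p_{ij}y(v)\big).$$

We call $a$ the height and $b$ the flux. Let $\mathcal C_e\subseteq\mathbb R^2$ be the set of data of forward solutions with $\limsup|y|<1$ at infinity. This set is convex and symmetric.

The followers $f$ of $e$ share the height $y(v)$, and the equation at $v$ prescribes the sum of their fluxes. Consequently, the map

$$(a,b)\mapsto\Big(\frac b{p_{ij}},\,-p_{ij}a-\frac{p_{jj}b}{p_{ij}}\Big), \tag{12}$$

which has determinant one, carries $\mathcal C_e$ onto

$$\mathcal D_e=\Big\{\Big(a,\sum_fb_f\Big):\ (a,b_f)\in\mathcal C_f\text{ for every follower }f\Big\}. \tag{13}$$

On the edge in Lemma 1(b), the data of $\Re\hat\psi$ and $\Im\hat\psi$ span $\mathbb R^2$. Thus all data on that edge have bounded forward solutions. By Lemma 1(a), every edge has a bounded forward solution of any prescribed height. It follows that if all data on one follower of $e$ have bounded forward solutions, then so do all data on $e$. This property therefore holds on every edge. In particular, each $\mathcal C_e$ is open and contains the origin.

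**2) Every $\mathcal C_e$ is unbounded.** Suppose otherwise, and choose $e$ with the least area. Area is unchanged on passing through a node of degree two, so we may assume that $e$ has at least two followers. Let $f$ be a follower whose projection $I_f$ on the height axis is smallest. By (12) and (13),

$$\operatorname{area}\mathcal C_e=\int_{I_f}\sum_{f'}\operatorname{length}\{b:(a,b)\in\mathcal C_{f'}\}\,da>\operatorname{area}\mathcal C_f,$$

where the sum runs over all followers. This contradicts minimality. Each $\mathcal C_e$ is therefore the whole plane or a strip $\{|\ell_e|<1\}$, with $\ell_e$ a nonzero real linear form.

**3) The case of no strips.** Suppose that every $\mathcal C_e$ is the plane. By scaling, each coordinate vector has a forward solution with arbitrarily small limit superior. By linearity and the finiteness of $\mathcal G$, there is an $m$ with the following property. Data of norm at most one can be continued for $m$ levels, with uniformly bounded values, so that all data at level $m$ have norm at most $1/2$.

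Repeating this continuation gives a decaying forward solution for any data. Joining such solutions on the two sides of an edge proves the theorem in this case.

**4) Propagation of strips.** Now suppose that some edge carries a strip. Call it *vertical* if its strip is $\{|a|<k_f\}$. Every other strip has the form $\{|b-t_fa|<k_f\}$. For an edge $e$ carrying a strip, (13) leaves two possibilities.

- If $e$ has a vertical follower, then $\mathcal D_e=\mathcal C_f$ for a narrowest vertical follower $f$. Call this $f$ the only *successor* of $e$.
- Otherwise, every follower carries a strip, and $\mathcal D_e=\{|b-ta|<k\}$ with $t=\sum_ft_f$ and $k=\sum_fk_f$. Call all followers *successors*. If there are at least two, call the step a *split*.

In both cases, the data of any solution satisfy

$$\ell_e(\text{data on }e)=\sum_{f\text{ successor of }e}\alpha_{ef}\,\ell_f(\text{data on }f),\qquad\sum_f|\alpha_{ef}|=1, \tag{14}$$

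with real nonzero coefficients. In the second case, $|\alpha_{ef}|=k_f/k$.

Along a chain of successors, at least one of any two consecutive passages through nodes of degree at least three is a split. Otherwise, a vertical edge would start a path through nodes of degree two whose last edge has a vertical follower. Propagate the data $(0,1)$ along this path. By (14), the solution vanishes at both end nodes. This is impossible for a path of one edge. For a longer path, its interior values form a nonzero null vector of a principal submatrix of $P$, contrary to $P\succ0$. Splits therefore occur at bounded intervals.

Define $\xi_e$ by $\ell_e(\cdot)=\det(\xi_e,\cdot)$. Up to sign, it is $(0,1)/k_e$ for a vertical edge and $(1,t_e)/k_e$ otherwise. Since (12) has determinant one, the data $\xi_e$ can be continued with data $\pm|\alpha_{ef}|\xi_f$ on each successor and zero data on the other followers. Every split reduces the coefficient by a factor uniformly below one. Hence $\xi_e$ has a decaying forward solution.

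If two vertical edges leave the same node, take a copy of that node and give it height zero. Use these decaying solutions, with fluxes $1$ and $-1$, on the two branches, and put zero elsewhere. This is a decaying null solution.

**5) The remaining case is impossible.** Suppose that strips exist and that at most one vertical edge leaves each node. Extend the forms $\ell_e$ complex linearly. For each edge $e=(i,j)$ carrying a strip, set

$$\lambda_e=\ell_e\big(\psi_i,\,p_{ij}e^{\mathrm i\theta_e}\psi_j\big).$$

Some $\lambda_e$ is nonzero. For a vertical edge, this follows from Lemma 1(a). If there is no vertical edge, then every edge carries a strip, and it follows from Lemma 1(b).

By (5) and (14), $\lambda_e=e^{\mathrm i\theta_e}\sum_f\alpha_{ef}\lambda_f$. The edges maximizing $|\lambda_e|$ are therefore closed under taking successors. On them, equality in the triangle inequality gives

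$$\arg\lambda_e-\theta_e\equiv\arg\lambda_f\pmod\pi \tag{15}$$

for every successor $f$. Among these edges, choose a nonempty set $\mathcal K$ that is closed and strongly connected under the successor relation.

Define *allowed turns* on all directed edges as follows. At a node with a vertical outgoing edge, allow exactly the nonbacktracking turns that enter or leave along that undirected edge. At other nodes, allow all nonbacktracking turns. This relation is preserved by reversing walks, and on edges carrying strips it is the successor relation. Hence $\mathcal K$ and its reversal $\bar{\mathcal K}$ are both strongly connected components for allowed turns. They are disjoint or equal.

Suppose that they are disjoint. The set $\mathcal K$ contains a split, say an edge $e$ entering $j$, with followers $f_1\ne f_2$. All followers of $e$ lie in $\mathcal K$, so $e$ is the only edge of $\mathcal K$ entering $j$. From each of $f_1$ and $f_2$, take a successor chain that ends on first reaching $e$. This gives two closed walks. The first uses $f_1$ once and never uses $\bar f_1,f_2,\bar f_2$, and the second has the corresponding property. They are independent, and both have phase in $\pi\mathbb Z$ by (15). This contradicts Lemma 1(c).

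Suppose instead that $\mathcal K=\bar{\mathcal K}$. At each node, the allowed turns connect all incident undirected edges, so $\mathcal K$ contains every directed edge. For an edge $f$ leaving $j$, put

$$\chi_f=\arg\lambda_f+\arg\lambda_{\bar f}+\theta_f\pmod\pi.$$

If the turn from $\bar f$ to $f'$ is allowed, then (15), applied to this turn and its reverse, gives

$$\chi_f\equiv\arg\lambda_f+\arg\lambda_{f'}\equiv\chi_{f'}\pmod\pi.$$

Thus $\chi_f$ depends only on $j$. Since $\chi_f-\chi_{\bar f}\equiv2\theta_f\pmod\pi$, every closed walk has phase in $\frac\pi2\mathbb Z$. As $\mathcal G$ has at least two loops, this again contradicts Lemma 1(c). The remaining case cannot occur, and the theorem follows. ∎
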